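\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=75pt]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{main}{Main theorem}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dist}{dist}

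\title{Generic transitivity for couples of quantized Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider two smooth Hamiltonians on a compact prequantized K\"ahler manifold, and their Berezin--Toeplitz quantizations at Planck constant $1/k$. Suppose that the group generated by the two classical flows is transitive on pairs of distinct points. We prove that, for large $k$, every projective unitary transformation is obtained by switching between the two quantum flows, forward in time, with a number of switches which is optimal up to a factor $O(\log^2k)$. The reason is a spectral gap: random switching has relaxation time $O(\log k)$, uniformly over all representations of the projective unitary group.

When the first Hamiltonian is a fixed Morse function, the hypothesis holds for every second Hamiltonian outside a rectifiable set of positive codimension.
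\end{abstract}

\maketitle

\tableofcontents

Throughout, $N$ is a compact connected K\"ahler manifold of real dimension $2d\ge2$, and Hamiltonians are real, autonomous and of class $C^\infty$.

\section{Introduction}

Mandorino \cite{Man13} proved that a generic couple of Hamiltonians on a compact symplectic manifold is transitive: any point can be steered to any other by following the two flows alternately, forward in time. This is a Hamiltonian form of a theorem of Lobry \cite{Lob72}. A statement of the same shape is basic in quantum control: the flows of two generic Hermitian matrices generate the projective unitary group \cite{JS72,Llo95}. Here we deduce quantum transitivity from a classical transitivity property, for all small values of the Planck constant, and we determine its cost up to logarithmic factors.
\medbreak

Let us describe the setting. Let $\omega$ be the K\"ahler form and $\mu$ the Liouville probability measure. We assume that $N$ is \emph{prequantized}, that is, equipped with a holomorphic Hermitian line bundle $\Ll$ of curvature $-\ii\omega$. The quantum space $\Hh_k$ consists of the holomorphic sections of $\Ll^k$, with the norm of $L^2(\mu)$. Its dimension $n=n_k$ is asymptotic to a positive multiple of $k^d$. A function $f$ is quantized by the operator $T_k(f)u=\Pi_k(fu)$, where $\Pi_k$ is the orthogonal projector onto $\Hh_k$. Two Hamiltonians $H_1,H_2$ thus have classical flows $\phi_1^s,\phi_2^s$ and quantum flows
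\[
U_j^s=\exp\big(-\ii sk\,T_k(H_j)\big),\qquad j=1,2,
\]
which we regard as elements of the projective unitary group $G_k=PU(\Hh_k)$.

Fix a compact interval $I\subset(0,\infty)$ of positive length, the set of admissible durations. Switching between the two flows produces the propagators
\[
W_m(\bs)=U_2^{s_{2m}}U_1^{s_{2m-1}}\cdots U_2^{s_2}U_1^{s_1},\qquad \bs=(s_1,\dots,s_{2m})\in I^{2m}.
\]
In probabilistic statements, $s_1,s_2,\dots$ are independent and uniformly distributed in $I$.

\begin{defin}
The couple $H_1,H_2$ is \emph{doubly transitive} if the group $\Gg$ generated by the two classical flows acts transitively on $N^{(2)}=\{(z,z')\in N\times N:z\ne z'\}$.
\end{defin}

This property is generic. If $H_1$ satisfies Assumption \ref{ass} below, for instance if it is a Morse function, then the property holds for all $H_2$ outside a rectifiable subset of positive codimension of $C^\infty(N)$ (Theorem \ref{theo:generic}). In particular, the following three results hold for a residual set of $H_2$.

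\begin{main}[Time-oriented transitivity]\label{main:reach}
Let $H_1,H_2$ be doubly transitive. There is $C>0$ such that, for all large $k$:
\begin{itemize}
\item[(i)] if $m\ge Ck^{2d}(\log k)^2$, then $W_m\colon I^{2m}\to G_k$ is onto;
\item[(ii)] if $m\ge Ck^{d}(\log k)^2$, then for any two states $x_0,x\in\PP(\Hh_k)$ there is $\bs\in I^{2m}$ with $W_m(\bs)x_0=x$.
\end{itemize}
\end{main}

The powers of $k$ are optimal. Indeed, by Sard's Theorem, the two conclusions require respectively $2m\ge n^2-1$ and $2m\ge2n-2$.

\begin{main}[Spectral gap]\label{main:gap}
Let $H_1,H_2$ be doubly transitive. There is $c>0$ such that, for all large $k$, for every continuous unitary representation $\pi$ of $G_k$ without non-zero invariant vectors, and for every $m\ge1$,
\[
\big\|\E\,\pi(W_m)\big\|\le2\exp(-cm/\log k).
\]
\end{main}

Thus the relaxation time on $G_k$, a group whose dimension grows like $k^{2d}$, is at most a multiple of the Ehrenfest time $\log k$. For representations of bounded degree it is bounded (Theorem \ref{theo:bounded}). We do not know whether the logarithm can be removed in general.

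\begin{main}[Eigenstates]\label{main:que}
Let $H_1,H_2$ be doubly transitive, and let $m_k\ge(\log k)^5$ be integers. Almost surely, for every continuous function $f$ on $N$,
\[
\lim_{k\to\infty}\ \sup_u\ \Big|\int f\,|u|^2\,d\mu-\int f\,d\mu\Big|=0,
\]
where $u$ ranges over all unit eigenvectors of $W_{m_k}$ in $\Hh_k$.
\end{main}

The constants and the thresholds on $k$ depend on $N,\Ll,H_1,H_2,I$. They come from a compactness argument and are not effective. Double transitivity cannot be replaced by transitivity: two independent linear functions on the sphere form a transitive couple, but their quantum flows only generate a copy of $SO(3)$.
\medbreak

Let us compare these results with earlier ones. On the classical side, transitivity has since been developed towards robust transitivity \cite{Par26} and ergodicity of random compositions \cite{DD25,DDZ26}. Classical and quantum controllability have been compared on specific systems, see \cite{BPS21}.

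In a fixed dimension $n$, generic controllability is the result of \cite{JS72,Llo95} quoted above, and Lloyd and Maity \cite{LM19} argue that $O(n^2)$ alternations suffice for generic matrices. Spectral gaps are known for dense subgroups with algebraic generators \cite{BG12}, with constants depending on $n$. Convergence to the Haar measure of products of conjugated Hamiltonian evolutions is studied in \cite{SMS26}. Estimates with good dependence on $n$ are known for quantized affine maps of the torus in the adjoint representation \cite{GE08}, for Haar-random generators in a restricted range of representations \cite{HH09,MS24}, and for random circuits \cite{BHH16,HLT24,CHH24}. Among these, \cite{CHH24} obtains a gap polynomial in $1/\log n$ for representations of very large degree. In those works the generators are algebraic, or are drawn afresh for each $n$. Here they come from two fixed functions on phase space, subject only to a classical condition, and all representations are covered. We know of no earlier result of this kind.

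As for Main theorem \ref{main:que}, most eigenstates of a quantized ergodic map equidistribute \cite{Zel97}, but some may fail to do so \cite{FND03}. Our statement covers all eigenstates. It does not concern a fixed classical map, since the number of factors grows slowly with $k$.
\medbreak

The proofs rest on three ingredients. The first is classical: a doubly transitive couple preserves no probability measure on the projectivized tangent bundle (Section \ref{sect:classical}).

The second is a gap, independent of $k$, for tensors of bounded degree (Section \ref{sect:bounded}). An almost invariant tensor would concentrate near a diagonal, at an unknown scale between $1/k$ and $1$, and we exclude all these scales. Ruling out almost invariant vectors through measures on a projective space goes back to the proof of property (T), see \cite{BHV08}. Allowing an arbitrary auxiliary representation is an idea of \cite{Bek90}. A related high-frequency analysis for random diffeomorphisms is carried out in \cite{DD25}.

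The third is a passage from degree four to all representations (Section \ref{sect:general}). It combines a continuous rotation and the Casimir operator, as in \cite{HLT24}, with the fourth moment method, used for designs in \cite{AE07}. Main theorems \ref{main:reach} and \ref{main:que} are deduced in Section \ref{sect:applications}.
\medbreak

It remains to state the non-degeneracy condition, which is the one of \cite{Man13}. It is only used for genericity.

\begin{ass}\label{ass}
The critical set of $H_1$ is covered by countably many $C^2$ submanifolds of codimension at least $d+1$.
\end{ass}

\section{Notation and preliminaries}

We often omit the index $k$, which is always large. The letters $c,C$ denote positive constants independent of $k$. For operators, $\|\cdot\|$ and $O(\cdot)$ refer to the operator norm.

\subsection{Berezin--Toeplitz quantization}

We write $\{f,g\}=X_fg$, and we fix the sign of the Hamiltonian vector field $X_f$ so that (i) below holds. The group $\Gg$ does not depend on this sign. For (i) we refer to \cite{BMS94,CP18}, and for (ii) and (iii) to \cite{Tia90} and \cite[Chapters 1, 4 and 5]{MM07}.

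\begin{theo}\label{theo:BT}
The following hold as $k\to\infty$.
\begin{itemize}
\item[(i)] We have $\|T(f)\|\le\sup|f|$ and, uniformly for $f,g$ in bounded subsets of $C^\infty(N)$,
\[
T(f)T(g)=T(fg)+O(k^{-1}),\qquad \ii k[T(f),T(g)]=T(\{f,g\})+O(k^{-1}).
\]
\item[(ii)] Every smooth section $u$ of $\Ll^k$ satisfies $\|(1-\Pi)u\|\le Ck^{-1/2}\|\bar\partial u\|$. If $f,g$ have disjoint supports, then $f\Pi g=O(k^{-\infty})$.
\item[(iii)] Let $e_x\in\Hh$ be a unit vector orthogonal to the sections vanishing at $x$, and let $P_x$ be the orthogonal projector onto it. Then $|u(x)|^2=n\rho_k(x)|\langle u,e_x\rangle|^2$ for $u\in\Hh$, where $\rho_k\to1$ uniformly. The map $x\mapsto P_x$ is smooth, with differential of norm at most $C\sqrt k$.
\end{itemize}
\end{theo}

Let $\tau=\frac1n\tr$. By (iii) we have $T(f)=n\int fP_x\,\rho_k\,d\mu$. Together with (i) this gives
\begin{equation}\label{eq:isometry}
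\tau\big(T(f)T(g)^*\big)\longrightarrow\int f\bar g\,d\mu.
\end{equation}
Differentiating $U_j^{-r}T(f\circ\phi_j^{s-r})U_j^r$ with respect to $r$ gives Egorov's Theorem:
\begin{equation}\label{eq:egorov}
U_j^{-s}\,T(f)\,U_j^s=T(f\circ\phi_j^s)+O(k^{-1})\qquad\text{for bounded }s.
\end{equation}
We shall also apply (i) to $N^t\times\overline N{}^t$, where $\overline N$ is the conjugate manifold. Its quantum space is $\Hh^{\otimes t}\otimes\overline\Hh{}^{\otimes t}$.

\subsection{Representations and almost invariant vectors}\label{sect:reps}

Let $\Ee=\operatorname{End}(\Hh)$, with scalar product $\tau(AB^*)$ and norm $|\cdot|_0$. Up to a normalization it is $\Hh\otimes\overline\Hh$, and $G_k$ acts on it by conjugation. Let $\Ee^0$ be its traceless part, and let $\g\subset\Ee^0$ be the real subspace of Hermitian elements. We set $D=\dim\g=n^2-1$ and fix an orthonormal basis $Y_1,\dots,Y_D$ of $\g$.

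Let $\pi$ be a finite-dimensional unitary representation of $G_k$. For Hermitian $Y$, define $\widehat Y$ by $\pi(e^{\ii sY})=e^{\ii s\widehat Y}$; it only depends on the traceless part of $Y$. By independence,
\[
\E\,\pi(W_m)=M^m,\qquad M=M_2M_1,\qquad M_j=\varphi\big(k\widehat{T(H_j)}\big),\qquad\varphi(x)=\frac1{|I|}\int_Ie^{-\ii sx}\,ds.
\]
The function $|\varphi|$ tends to $0$ at infinity, and it equals $1$ only at $x=0$.

Consider unit vectors $\Psi_k$ in representations $\pi_k$ of $G_k$, where $k$ runs through an infinite set. We call them \emph{almost invariant} if, for $j=1,2$, the spectral measure of $k\widehat{T(H_j)}$ at $\Psi_k$ converges to the Dirac mass at $0$. This implies $\pi_k(U_j^s)\Psi_k-\Psi_k\to0$ for every $s$.

If $\|M\Psi_k\|\to1$, then the $\Psi_k$ are almost invariant. Indeed $\|M_1\Psi_k\|\to1$, which gives the condition for $j=1$. It follows that $M_1\Psi_k-\Psi_k\to0$, hence $\|M_2\Psi_k\|\to1$ too.

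\subsection{Random matrices}

If $B_a$ are Hermitian matrices and $\xi_a$ are independent standard real Gaussian variables, the non-commutative Khintchine inequality \cite{Buc01} states that
\begin{equation}\label{eq:khintchine}
\E\tr\Big(\sum\xi_aB_a\Big)^{2p}\le(2p-1)!!\ \tr\Big(\sum B_a^2\Big)^p,\qquad p=1,2,\dots
\end{equation}
We shall apply it to linear images of the Gaussian element $\Gamma=D^{-1/2}\sum\xi_aY_a$ of $\g$. Since $1,Y_1,\dots,Y_D$ is an orthonormal basis of $\Ee$, we have
\begin{equation}\label{eq:covariance}
\E\,\Gamma A\Gamma=\frac{n^2\tau(A)-A}{n^2-1},\qquad A\in\Ee.
\end{equation}
We also need the formula of Diaconis and Shahshahani for the Haar probability measure, see \cite{DE01}:
\begin{equation}\label{eq:DS}
\int|\tr U^j|^{2p}\,dU=j^p\,p!\qquad\text{if }j,p\ge1\text{ and }jp\le n.
\end{equation}

\subsection{Rectifiable sets of positive codimension}\label{sect:rect}

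We use this notion in the sense of \cite{Ber10,BM15}; the definitions are recalled in \cite[Section 2.2]{Man13}. Such sets are meagre, and their class is stable under countable unions. We need two facts, which follow directly from the definitions. If $\Sigma$ is a finite-dimensional manifold, then the projection to $C^r(N)$ of a $C^1$ submanifold of $\Sigma\times C^r(N)$ of finite codimension greater than $\dim\Sigma$ is rectifiable of positive codimension. If a subset of $C^r(N)$ is rectifiable of positive codimension, so is its trace on $C^\infty(N)$.

\section{The classical case}\label{sect:classical}

We show that double transitivity is generic, and we draw the three consequences of it which are used later.

\begin{theo}\label{theo:generic}
Let $H_1$ satisfy Assumption \ref{ass}. The set of $H_2\in C^\infty(N)$ for which the couple is not doubly transitive is rectifiable of positive codimension.
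\end{theo}

\begin{prop}\label{prop:classical}
Let $H_1,H_2$ be doubly transitive.
\begin{itemize}
\item[(a)] Every $\Gg$-invariant probability measure on $N\times N$ is a convex combination of $\mu\otimes\mu$ and of the copy of $\mu$ on the diagonal.
\item[(b)] Every bounded operator on $L^2(N)$ commuting with $\Gg$ is a linear combination of the identity and of the projector onto the constants.
\item[(c)] There is no $\Gg$-invariant probability measure on the projectivized tangent bundle $\PP TN$.
\end{itemize}
\end{prop}

\begin{proof}[{\bf Proof of Theorem \ref{theo:generic}}]
We adapt the argument of \cite{Man13} to two points. Let $N_0$ be the critical set of $H_1$, and let $\Sigma\subset N^{(2)}$ consist of the pairs with both points outside $N_0$. Set $H^{(j)}=X_{H_1}^jH_2$ and consider the $8d\times4d$ matrix with rows
\[
\big(d_zH^{(j)},\,d_{z'}H^{(j)}\big),\qquad 0\le j<8d.
\]
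It is a $C^1$ function of $(z,z',H_2)\in\Sigma\times C^{8d+1}(N)$. In flow-box coordinates for $X_{H_1}$ near $z$ and $z'$, its entries are the derivatives $\partial_a\partial_1^jH_2$ at these two points, which are distinct jet coordinates. Hence this function is a submersion. The matrices of rank less than $4d$ form a finite union of submanifolds of codimension at least $4d+1>\dim\Sigma$. By Section \ref{sect:rect}, for $H_2$ outside a rectifiable set of positive codimension the rank is $4d$ everywhere on $\Sigma$. The vector fields $X_{H^{(j)}}$ are iterated brackets of $X_{H_1}$ and $X_{H_2}$. So, by the Rashevski--Chow Theorem \cite{AS04}, every orbit of $\Gg$ in $N^{(2)}$ which meets $\Sigma$ is open.

By \cite[Section 3]{Man13}, for $H_2$ outside another rectifiable set of positive codimension, the closed set $\{s:\phi_2^s(z)\in N_0\}$ has empty interior for every $z$. Then every orbit in $N^{(2)}$ meets $\Sigma$. As $N^{(2)}$ is connected, there is only one orbit.
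\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:classical}}]
We begin with a regularity remark. Let $\Sigma$ be $N$ or $N^{(2)}$, and let $z\in\Sigma$. By transitivity and Sard's Theorem, one of the maps $(s_1,\dots,s_r)\mapsto\phi_{j_r}^{s_r}\cdots\phi_{j_1}^{s_1}(z)$ has a regular point. Hence there is a smooth family $\phi_y\in\Gg$, defined for $y$ near $z$, with $\phi_z=\mathrm{id}$ and $\phi_y(z)=y$. For $x$ near $z$, the map $y\mapsto\phi_y(x)$ is a local diffeomorphism. If $\chi$ is a bump function of integral one supported close to $z$, a change of variables gives
\begin{equation}\label{eq:smoothing}
\int f(\phi_y(x))\,\chi(y)\,dy=\int f(x')\,K(x',x)\,dx'
\end{equation}
for all $f$ supported close to $z$, with $K$ smooth and compactly supported. Applying a $\Gg$-invariant distribution to both sides, we see that it has a smooth density near $z$. By transitivity, \emph{every invariant distribution on $\Sigma$ is a constant multiple of the Liouville measure}. Part (a) follows.

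Let $Q$ be an operator as in (b). Its Schwartz kernel is constant on $N^{(2)}$. After subtracting a multiple of the projector onto the constants, we have $\one_AQ\one_{A'}=0$ for disjoint compact sets $A,A'$, hence for disjoint Borel sets. Thus $Q$ commutes with $L^\infty(N)$, so it is the multiplication by a function. This function is invariant, hence constant. This proves (b).

Suppose that $\nu$ is an invariant probability measure on $\PP TN$, and let $p\colon\PP TN\to N$ be the projection. Let $a$ be a smooth function on $\PP TN$. By invariance,
\[
\int(f\circ p)\,a\,d\nu=\iint f\big(\phi_y(p(v))\big)\,a\big(d\phi_y(v)\big)\,\chi(y)\,dy\,d\nu(v).
\]
The change of variables of \eqref{eq:smoothing} shows that $p_*(a\nu)$ has a smooth density with respect to $\mu$. Denote by $\nu_z(a)$ its value at $z$. Then $\nu_z$ is a probability measure on $\PP T_zN$.

Let $\widetilde X_f$ be the lift of $X_f$ to $\PP TN$. Locally, $\widetilde X_fa$ is a combination of derivatives of $f$ whose coefficients are smooth functions on $\PP TN$. Integrating by parts on $N$, we find $b\in C^\infty(N)$ such that
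\[
\int\widetilde X_fa\,d\nu=\int fb\,d\mu\qquad\text{for all }f\in C^\infty(N).
\]
The left side vanishes when $f$ is constant. It also vanishes when $f=H_1\circ\phi$ with $\phi\in\Gg$, since the flow of $f$ then lies in $\Gg$. Now $H_1$ is not constant, because the couple is transitive. So by (b) these functions span a dense subspace of $L^2(N)$, and $b=0$. As $a$ is arbitrary, $\nu$ is invariant under every Hamiltonian flow. Using the flows which fix $z$, we see that $\nu_z$ is invariant under the symplectic group of $T_zN$. This is impossible: invariance under the unitary subgroup forces $\nu_z$ to be the round measure, which is not preserved by a hyperbolic element.
\end{proof}

\section{The case of bounded degree}\label{sect:bounded}

From now on the couple is assumed to be doubly transitive.

\begin{theo}[Spectral gap, bounded degree]\label{theo:bounded}
For every $t\ge1$ there is $c_t>0$ such that, for all large $k$, the operator $M$ has norm at most $1-c_t$ on the orthogonal complement of the $G_k$-invariant vectors in $\Ee^{\otimes t}$.
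\end{theo}

We need a notion of frequency on $\Ee$. Fix an embedding $F=(f_1,\dots,f_l)\colon N\to\R^l$. For $f\in C^\infty(N)$ and $A\in\Ee$ set
\[
L_fA=T(f)A,\qquad\nabla_fA=k[T(f),A],\qquad\Delta=1+\sum_{j=1}^l\nabla_{f_j}^2,\qquad|A|_1=|\Delta^{1/2}A|_0.
\]
For real $f$, the operators $L_f$ and $\nabla_f$ are self-adjoint. Moreover $k^{-1}\nabla_f$ is the quantization of $f(x)-f(y)$ on $N\times\overline N$. We can write $f(x)-f(y)=\sum b_j(x,y)(f_j(x)-f_j(y))$ with smooth $b_j$. Hence Theorem \ref{theo:BT}(i) gives $\nabla_f=\sum T(b_j)\nabla_{f_j}+O(1)$, and
\begin{equation}\label{eq:elliptic}
|\nabla_fA|_0\le C|A|_1,
\end{equation}
uniformly for $f$ in bounded subsets of $C^\infty(N)$. The same theorem, applied on $N$, gives
\begin{gather}
[\nabla_f,\nabla_g]=-\ii\nabla_{\{f,g\}}+O(1),\qquad[\nabla_f,L_g]=O(1),\label{eq:comm}\\
\nabla_{fg}=L_f\nabla_g+(L_g-k^{-1}\nabla_g)\nabla_f+O(1).\label{eq:leibniz}
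\end{gather}
In this section a \emph{generator} is an element $U=U_j^s$ with $|s|\le1$. We then write $\phi=\phi_j^s$ and $\bU A=UAU^*$. By \eqref{eq:egorov} and \eqref{eq:elliptic},
\begin{equation}\label{eq:conj}
\bU^*L_f\bU=L_{f\circ\phi}+O(k^{-1}),\qquad\bU^*\nabla_f\bU=\nabla_{f\circ\phi}+O(1),\qquad C^{-1}\Delta\le\bU^*\Delta\bU\le C\Delta.
\end{equation}
Operators on $\Ee$ act on a tensor product $\Ee\otimes\Kk$ through the first factor.

The theorem will follow from the next proposition, which says that almost invariant traceless tensors have no mass near the diagonal.

\begin{prop}\label{prop:diagonal}
Let $\Kk_k$ be finite-dimensional unitary representations of $G_k$, and let $\Psi_k\in\Ee^0\otimes\Kk_k$ be almost invariant unit vectors. If $\beta_k=o(k)$, then $\one_{\{\Delta\le\beta_k^2\}}\Psi_k\to0$.
\end{prop}

Its proof uses one lemma for bounded frequencies and one for intermediate frequencies.

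\begin{lemma}\label{lemma:low}
Let $R,\varepsilon>0$. There is a finite-dimensional space $V\subset C^\infty(N,\mathbb C)$ such that, for large $k$, every $A\in\Ee$ with $|A|_0=1$ and $|A|_1\le R$ is within distance $\varepsilon$ of $T(V)$ for the norm $|\cdot|_0$.
\end{lemma}

In the second lemma $k$ runs through an infinite set. We denote by $\Bb$ the $C^*$-algebra of bounded sequences of operators on the spaces $\Ee$, modulo the sequences whose norm tends to zero. For $v\in TN$ we set $|v|=|dF(v)|$ and $b(v)=(1+|v|^2)^{-1}$.

\begin{lemma}\label{lemma:middle}
Let $\lambda=\lambda_k$ satisfy $\lambda\to\infty$ and $\lambda/k\to0$. There is a $*$-homomorphism $\Op\colon C_0(TN)\to\Bb$ such that
\[
\Op(b)=(1+\lambda^{-2}\Delta)^{-1}\qquad\text{and}\qquad\bU^*\Op(a)\bU=\Op(a\circ d\phi)
\]
for every $a\in C_0(TN)$ and every generator.
\end{lemma}

\begin{proof}[{\bf Proof of Theorem \ref{theo:bounded}}]
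Suppose that the statement fails. By Section \ref{sect:reps} there are, along a subsequence, almost invariant unit vectors $\Psi_k$ in non-trivial irreducible representations $\pi_k$ contained in $\Ee^{\otimes t}$. Decreasing $t$ and extracting again, we may assume that $t\ge1$ is the least integer for which $\pi_k$ embeds in $\Ee^{\otimes t}\simeq\Hh^{\otimes t}\otimes\overline\Hh{}^{\otimes t}$. By Schur's Lemma, the contraction of any factor $\Hh$ with any factor $\overline\Hh$ then vanishes on $\Psi_k$.

Regard $\Psi_k$ as a section of unit norm over $N^t\times\overline N{}^t$, with variables $x_1,\dots,x_t,y_1,\dots,y_t$. We may assume that the probability densities $|\Psi_k|^2$ converge weakly to a measure $\kappa$. By \eqref{eq:egorov}, $\kappa$ is invariant under the diagonal action of $\Gg$. For every smooth real function $h$ on the product, the spectral measure of $T(h)$ at $\Psi_k$ converges to the law of $h$ under $\kappa$, because the moments converge by Theorem \ref{theo:BT}(i).

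Group the $i$-th factor $\Hh$ with the $j$-th factor $\overline\Hh$. Then $\Psi_k\in\Ee^0\otimes\Kk_k$, and $k^{-2}\Delta$ is the quantization of $|F(x_i)-F(y_j)|^2$ up to $O(k^{-1})$. By Proposition \ref{prop:diagonal}, the limit of its spectral measures has no atom at $0$. Hence
\begin{equation}\label{eq:nodiag}
\kappa\{x_i=y_j\}=0\qquad\text{for all }i,j.
\end{equation}

We may assume that $\int H_1\,d\mu=0$. The operator $\widehat{T(H_1)}$ is the quantization of
\[
h=\sum_iH_1(x_i)-\sum_jH_1(y_j).
\]
By almost invariance, $h=0$ holds $\kappa$-almost everywhere. On the other hand, Proposition \ref{prop:classical}(a) applies to each two-point marginal of $\kappa$. It shows that the products $H_1(x_i)H_1(x_j)$ and $H_1(y_i)H_1(y_j)$ have non-negative integrals. With \eqref{eq:nodiag}, it also shows that $H_1(x_i)H_1(y_j)$ has integral zero. Therefore
\[
0=\int h^2\,d\kappa\ge2t\int H_1^2\,d\mu>0,
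\]
a contradiction.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:diagonal}}]
We first show that
\begin{equation}\label{eq:escape}
\one_{\{\Delta\le R^2\}}\Psi_k\longrightarrow0\qquad\text{for every fixed }R.
\end{equation}
For a smooth function $g$, let $\Psi_k(g)\in\Kk_k$ be the partial scalar product of $\Psi_k$ with $T(g)$. Let $q(g)$ be the limit of $\|\Psi_k(g)\|^2$ along a free ultrafilter. By \eqref{eq:isometry} we have $\sum q(g_i)\le1$ for every finite orthonormal family. So $q$ is the quadratic form of a positive trace class operator on $L^2(N)$. This operator commutes with $\Gg$, by \eqref{eq:egorov} and almost invariance. Moreover $q(1)=0$, since $\Psi_k\in\Ee^0\otimes\Kk_k$. Proposition \ref{prop:classical}(b) gives $q=0$. As the ultrafilter is arbitrary, $\Psi_k(g)\to0$ for every $g$.

Take $V$ from Lemma \ref{lemma:low}, and let $Q$ be the orthogonal projector onto $T(V)$. By what precedes and \eqref{eq:isometry}, $Q\Psi_k\to0$. The lemma gives $\|\one_{\{\Delta\le R^2\}}(1-Q)\|\le\varepsilon$. This proves \eqref{eq:escape}.
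\medbreak

Suppose now that the proposition fails. By \eqref{eq:escape}, along a subsequence there are $\delta>0$ and $\alpha_k\to\infty$ such that
\[
\big\|\one_{\{\alpha_k^2\le\Delta\le\beta_k^2\}}\Psi_k\big\|^2\ge\delta.
\]
We localize $\Psi_k$ near a single frequency. For $j\in\Z$ let $E_j=\one_{\{4^j\le\Delta<4^{j+1}\}}$. By the last estimate in \eqref{eq:conj}, every generator satisfies $\|E_i\bU E_j\|\le C2^{-|i-j|}$. Fix a large integer $\ell$. Let $\theta(j)$ be the positive multiple of $\max(0,\ell-|j|)$ with $\sum_j\theta(j)^2=1$. Then $\sum_j|\theta(j+r)-\theta(j)|^2\le Cr^2\ell^{-2}$. Set
\[
\Theta_p=\sum_j\theta(j-p)E_j,\qquad\text{so that}\qquad\sum_{p\in\Z}\Theta_p^2=1.
\]
Write $\bU=\sum_r\bU_r$ with $\bU_r=\sum_jE_{j+r}\bU E_j$. By orthogonality,
\[
\sum_p\big\|[\bU_r,\Theta_p]\Psi_k\big\|^2=\sum_{j,p}|\theta(j-p)-\theta(j+r-p)|^2\,\|E_{j+r}\bU E_j\Psi_k\|^2\le Cr^24^{-|r|}\ell^{-2}.
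\]
Summing over $r$ with the triangle inequality, we get $\sum_p\|[\bU,\Theta_p]\Psi_k\|^2\le C\ell^{-2}$.

Let $S$ be a finite set of generators, and let $\pi$ be the representation on $\Ee\otimes\Kk_k$. By almost invariance, for large $k$,
\[
\sum_p\sum_{U\in S}\big\|(\pi(U)-1)\Theta_p\Psi_k\big\|^2\le C|S|\ell^{-2}.
\]
The sum of $\|\Theta_p\Psi_k\|^2$ over the indices with $2^{-\ell-1}\alpha_k\le2^p\le2^\ell\beta_k$ is at least $\delta$. So for one such index $p=p_k$, the unit vector $\Psi_k'=\Theta_p\Psi_k/\|\Theta_p\Psi_k\|$ satisfies
\[
\|\pi(U)\Psi_k'-\Psi_k'\|\le\eta:=C\ell^{-1}\sqrt{|S|/\delta}\qquad\text{for all }U\in S.
\]

Apply Lemma \ref{lemma:middle} with $\lambda_k=2^{p_k}$. The limit of $\langle\Op(a)\Psi_k',\Psi_k'\rangle$ along a free ultrafilter defines a positive measure $\nu$ on $TN$. The vector $\Psi_k'$ lies in the spectral subspace $4^{-\ell}\le\lambda^{-2}\Delta\le4^\ell$. Testing against continuous functions of $b$, we see that $\nu$ is a probability measure carried by $\{2^{-\ell}\le|v|\le2^\ell\}$. By equivariance, the total variation norm of $(d\phi)_*\nu-\nu$ is at most $2\eta$ for each generator in $S$.

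Project $\nu$ to the compact space $\PP TN$. Letting $\ell\to\infty$ and taking a weak limit, we obtain a probability measure invariant under the maps $d\phi$ corresponding to $S$. Letting $S$ increase to the set of generators with rational $s$, and taking another weak limit, we obtain a $\Gg$-invariant one. This contradicts Proposition \ref{prop:classical}(c).
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:low}}]
The main point is the estimate
\begin{equation}\label{eq:key}
\int\|(1-P_x)Ae_x\|^2\,d\mu(x)\le Ck^{-1}|A|_1^2.
\end{equation}
Let us first deduce the lemma from it. Put $a(x)=\tr(AP_x)=\langle Ae_x,e_x\rangle$. Since $|A|_0^2=\int\|Ae_x\|^2\rho_k\,d\mu$, the estimate gives $\|a\|_{L^2}=1+o(1)$. The differential of a projector satisfies $dP=P\,dP\,(1-P)+(1-P)\,dP\,P$. Hence
\[
|da(x)|\le C\sqrt k\,\big(\|(1-P_x)Ae_x\|+\|(1-P_x)A^*e_x\|\big).
\]
As $|A^*|_1=|A|_1$, we get $\|da\|_{L^2}\le CR$. Let $V$ be spanned by sufficiently many of the first orthonormal eigenfunctions $g_i$ of the Laplacian, so that $a$ is within $\varepsilon/2$ of $V$ in $L^2$. We have
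\[
\tau\big(AT(g_i)^*\big)=\int a\bar g_i\,\rho_k\,d\mu=\int a\bar g_i\,d\mu+o(1),
\]
and the $T(g_i)$ are asymptotically orthonormal. So the projection of $A$ onto $T(V)$ has squared norm at least $1-\varepsilon^2/4-o(1)$, uniformly in $A$. The lemma follows.
\medbreak

It suffices to prove \eqref{eq:key} with the integral restricted to a compact subset $K$ of a small coordinate ball $\Omega$. Let $w_1,\dots,w_d$ be smooth functions on $N$ which are holomorphic coordinates near $\overline\Omega$. Let $w_0$ be a smooth function equal to $0$ near $K$ and to $1$ outside $\Omega$. All the $w_j$ are holomorphic near $K$, and
\[
\sum_{j=0}^d|w_j(y)-w_j(x)|^2\ge c\dist(x,y)^2,\qquad x\in K,\ y\in N.
\]
Set $R_j^x=T(\bar w_j)-\bar w_j(x)$. We claim that, uniformly in $x\in K$,
\begin{align}
R_j^xe_x&=O(k^{-\infty}),\label{eq:annih}\\
\|u\|^2&\le Ck\sum_{j=0}^d\|R_j^xu\|^2\qquad\text{for }u\in\Hh\text{ with }u(x)=0.\label{eq:division}
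\end{align}
Granting this, take $u=(1-P_x)Ae_x=Ae_x-a(x)e_x$. By \eqref{eq:annih} and $\|A\|\le\sqrt n\,|A|_0$,
\[
R_j^xu=k^{-1}(\nabla_{\bar w_j}A)e_x+O(k^{-\infty})|A|_0.
\]
Insert this in \eqref{eq:division}, integrate over $K$ and use \eqref{eq:elliptic}. This gives \eqref{eq:key}.

To prove \eqref{eq:annih}, let $u\in\Hh$ be a unit vector and let $u'=(1-\Pi)(w_ju)$. Take real cutoffs $\chi,\chi'$ supported where $w_j$ is holomorphic, with $\chi'=1$ near the support of $\chi$. As $u'$ is holomorphic there, Theorem \ref{theo:BT}(ii) gives $\|(1-\Pi)\chi u'\|\le Ck^{-1/2}\|\chi'u'\|$. It also gives
\[
\Pi\chi u'=\Pi\chi(1-\Pi)\chi'u'+O(k^{-\infty}),\qquad\|\Pi\chi(1-\Pi)\|=\|(1-\Pi)\chi\Pi\|\le Ck^{-1/2}.
\]
Thus $\|\chi u'\|\le Ck^{-1/2}\|\chi'u'\|+O(k^{-\infty})$. Iterating with nested cutoffs, we find that $u'$ is $O(k^{-\infty})$ in $L^2$ on a fixed neighborhood of $K$. By the mean value inequality the same holds pointwise on $K$. Hence $(T(w_j)-w_j(x))u$ is $O(k^{-\infty})$ at $x$, uniformly in $u$. By duality this is \eqref{eq:annih}.

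We prove \eqref{eq:division} by contradiction, using peak sections as in \cite{Tia90}. Suppose that, along a subsequence, there are points $x=x_k\in K$ and unit vectors $u_k$ with $u_k(x)=0$ and $\sqrt k\,R_j^xu_k\to0$ for all $j$. By Theorem \ref{theo:BT}(i),
\begin{equation}\label{eq:tight}
\int\dist(x,\cdot)^2|u_k|^2\,d\mu\le C\sum_j\|R_j^xu_k\|^2+Ck^{-1}\le Ck^{-1}.
\end{equation}
Write $w=(w_1,\dots,w_d)$. Choose holomorphic frames $\mathfrak s_x$ of $\Ll$ over $\Omega$ such that, uniformly,
\[
-\log|\mathfrak s_x|^2=q_x(w-w(x))+O(|w-w(x)|^3),
\]
where $q_x$ is a positive definite Hermitian form. We may assume that $x_k$ converges and $q_{x_k}\to q$. Write $u_k=k^{d/2}h_k(\zeta)\mathfrak s_x^k$ with $\zeta=\sqrt k(w-w(x))$. By Montel's Theorem, a subsequence of $h_k$ converges locally uniformly to an entire function $h\in L^2(e^{-q})$. We have $h(0)=0$, and $h\ne0$ by \eqref{eq:tight}.

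For a polynomial $P$, let $u_k'=\chi k^{d/2}P(\zeta)\mathfrak s_x^k$, where $\chi$ is a cutoff at a small fixed distance from $x$. These sections are bounded in $L^2$, have uniformly Gaussian tails in $\zeta$, and satisfy $\|\bar\partial u_k'\|=O(k^{-\infty})$. Thus $\Pi u_k'=u_k'+O(k^{-\infty})$, and for $1\le j\le d$,
\[
0=\lim\sqrt k\,\langle R_j^xu_k,\Pi u_k'\rangle=\lim\,\langle u_k,\zeta_ju_k'\rangle=c\int h\,\overline{\zeta_jP}\,e^{-q}\,d\zeta.
\]
So $h$ is orthogonal to all polynomials vanishing at $0$, and is therefore constant. This contradicts $h(0)=0$ and $h\neq0$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:middle}}]
In this proof $f,g$ are real. Set $B=(1+\lambda^{-2}\Delta)^{-1}$ and $\delta_f=\lambda^{-1}\nabla_f$. By \eqref{eq:elliptic} and \eqref{eq:comm},
\[
\delta_fB^{1/2}=O(1),\qquad[\delta_f,\delta_g]B^{1/2}=O(\lambda^{-1}),\qquad[\delta_f,L_g]=O(\lambda^{-1}).
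\]
If $Z$ is $\delta_f$ or $L_f$, these bounds and their adjoints give
\[
[Z,B]=-\sum_jB\big([Z,\delta_{f_j}]\delta_{f_j}+\delta_{f_j}[Z,\delta_{f_j}]\big)B=B^{1/2}\,O(\lambda^{-1})\,B^{1/2}.
\]
Let $J_f\in\Bb$ be the class of $\delta_fB$, which is also the class of $B\delta_f$. The estimates above show that the elements $B$, $L_f$, $J_f$ of $\Bb$ are self-adjoint and commute; for instance $[J_f,J_g]=B[\delta_f,\delta_g]B=0$. They satisfy
\begin{equation}\label{eq:relations}
L_{fg}=L_fL_g,\qquad J_{fg}=L_fJ_g+L_gJ_f,\qquad B^2+\sum_jJ_{f_j}^2=B,\qquad J_f^2\le CB.
\end{equation}
The second relation comes from \eqref{eq:leibniz}. Indeed $k^{-1}\nabla_g$ is bounded, and its product with $J_f$ is the class of $(\lambda/k)\,\delta_gB\delta_f$, which is zero.

Consider a character of the commutative unital $C^*$-algebra generated by these elements. On the $L_f$ it is the evaluation at a point $z\in N$, and on the $J_f$ it is a derivation at $z$. If it vanishes on $B$, it vanishes on every $J_f$. Otherwise, by \eqref{eq:relations}, there is a unique $v\in T_zN$ such that it sends $B$ to $b(v)$ and $J_f$ to $b(v)\,df(v)$. This defines a continuous proper map from the set of characters not vanishing on $B$ to $TN$. By Gelfand duality we obtain a $*$-homomorphism $\Op\colon C_0(TN)\to\Bb$ with
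\[
\Op(b)=B,\qquad\Op(b\,df)=J_f,\qquad\Op(fa)=L_f\Op(a).
\]

It remains to prove equivariance. The functions $fb$ and $b\,df$ generate $C_0(TN)$, so it suffices to consider them. Denote by a prime the conjugation $Z\mapsto\bU^*Z\bU$, and let $b'=b\circ d\phi$, which is comparable to $b$. By \eqref{eq:conj},
\[
L_f'=L_{f\circ\phi},\qquad\delta_f'B=J_{f\circ\phi},\qquad B'\le CB\qquad\text{in }\Bb.
\]
The sequence $B'\delta_f'$ is bounded, and hence
\[
B'(\delta_f')^2B^2=(B'\delta_f')\,J_{f\circ\phi}\,B=(B'\delta_f')\,B\,J_{f\circ\phi}=B'J_{f\circ\phi}^2.
\]
It follows that
\[
B^2=B'(1+\lambda^{-2}\Delta')B^2=B'\Big(B^2+\sum_jJ_{f_j\circ\phi}^2\Big)=B'\Op(b^2/b').
\]
Thus $Z=B'-\Op(b')$ satisfies $Z\Op(b^2/b')=0$. The function $b^2/b'$ vanishes nowhere, so it generates a dense ideal of $C_0(TN)$, and $ZB=0$. Moreover $Z$ is self-adjoint and $Z^2\le CB$. Therefore $Z^4\le CZBZ=0$, that is, $B'=\Op(b')$. This settles the functions $fb$.

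Finally $J_f'B=B'\delta_f'B=B'J_{f\circ\phi}$. So the self-adjoint element $Z=J_f'-\Op(b'\,d(f\circ\phi))$ also satisfies $ZB=0$ and $Z^2\le CB$. It vanishes for the same reason.
\end{proof}

\section{The general case}\label{sect:general}

Here we prove Main theorem \ref{main:gap}, using only the cases $t=2$ and $t=4$ of Theorem \ref{theo:bounded}. Every unitary representation of $G_k$ is a sum of irreducible ones, and $\|M\|\le1$. So it is enough to establish the following statement.

\begin{theo}[Spectral gap, general case]\label{theo:general}
There are $c_0\in(0,1/2)$ and $C>0$ with the following property. For all large $k$ there is $m_0\le C\log k$ such that $\|M^{m_0+1}\|\le1-c_0$ in every non-trivial irreducible representation of $G_k$.
\end{theo}

We need two results on the unitary group, with constants independent of $n$.

\begin{lemma}\label{lemma:comparison}
Let $\mathcal N$ be a seminorm on $\g$ which is invariant under conjugation. Then $\mathcal N(Y)\le4\|Y\|\;\E\,\mathcal N(\Gamma)$ for every $Y\in\g$.
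\end{lemma}

\begin{lemma}\label{lemma:moments}
Let $\pi$ be a non-trivial irreducible representation of $G_k$. There is $\sigma\ge1$ such that $\sum_a\widehat Y_a^2=D\sigma^2$ and, for every $Y\in\g$,
\[
\int\pi(U)^*\widehat Y^2\pi(U)\,dU=\sigma^2\tau(Y^2),\qquad\int\pi(U)^*\widehat Y^4\pi(U)\,dU\le(6\sigma\|Y\|)^4.
\]
\end{lemma}

\begin{proof}[{\bf Proof of Theorem \ref{theo:general}}]
Let $Y$ be the traceless part of $T(H_1)$. We have $\|Y\|\le C$, and $\tau(Y^2)\ge c$ by \eqref{eq:isometry}. In $\Ee^{\otimes t}$ we have $\E\,(W_m^*YW_m)^{\otimes t}=(M^*)^mY^{\otimes t}$. So by Theorem \ref{theo:bounded} there is $m_0\le C\log k$ such that, in the Hilbert norm,
\begin{equation}\label{eq:design4}
\Big|\,\E\,(W_{m_0}^*YW_{m_0})^{\otimes t}-\int(U^*YU)^{\otimes t}\,dU\,\Big|_0\le D^{-5},\qquad t=2,4.
\end{equation}

Fix a non-trivial irreducible representation $\pi$ and a unit vector $v$. By Lemma \ref{lemma:moments} we have $\|\widehat Y_a\|\le\sqrt D\,\sigma$. Hence the linear map
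\[
Y_{a_1}\otimes\dots\otimes Y_{a_t}\longmapsto\widehat Y_{a_1}\cdots\widehat Y_{a_t}
\]
has norm at most $(D\sigma)^t$, from the Hilbert norm to the operator norm. It sends $(U^*YU)^{\otimes t}$ to $\pi(U)^*\widehat Y^t\pi(U)$.

Let $\xi$ be a real random variable whose law is the expectation of the spectral measure of $\widehat Y$ at $\pi(W_{m_0})v$. By \eqref{eq:design4}, its moments of order $t=2,4$ differ by at most $\sigma^t/D$ from the Haar averages of Lemma \ref{lemma:moments}. Thus, for large $k$,
\[
\E\,\xi^2\ge c\sigma^2,\qquad\E\,\xi^4\le C\sigma^4.
\]
The Paley--Zygmund inequality and $\sigma\ge1$ show that $|\xi|\ge c_1$ with probability at least $c_1$, where $c_1>0$ does not depend on $k$, $\pi$ or $v$. By convexity,
\[
\|M^{m_0+1}v\|^2\le\E\,\|M_1\pi(W_{m_0})v\|^2=\E\,|\varphi(k\xi)|^2\le1-c_1+\sup_{|x|\ge c_1k}|\varphi(x)|^2.
\]
The last term tends to zero as $k\to\infty$, independently of $\pi$ and $v$.
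\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:comparison}}]
Let $Z$ be the diagonal matrix whose first $\lfloor n/2\rfloor$ entries are $1$ and whose last $\lfloor n/2\rfloor$ entries are $-1$, with a middle entry $0$ if $n$ is odd. The vertices of the polytope $\{y\in[-1,1]^n:\sum y_i=0\}$ are the permutations of the diagonal of $Z$. Hence $\mathcal N(Y)\le\|Y\|\,\mathcal N(Z)$.

Let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $\Gamma$, and let $\gamma_*$ be a median of them. The matrix $\operatorname{diag}\big(\frac12(\gamma_i-\gamma_{n+1-i})\big)$ is the mean of a conjugate of $\Gamma$ and a conjugate of $-\Gamma$. Average it over the permutations of the first $\lfloor n/2\rfloor$ and of the last $\lfloor n/2\rfloor$ indices. We obtain $\alpha Z$, with
\[
\alpha=\frac1{2\lfloor n/2\rfloor}\sum_i|\gamma_i-\gamma_*|\ge\frac12\,\tau(|\Gamma|).
\]
The inequality holds because $\sum\gamma_i=0$ implies $n|\gamma_*|\le\sum|\gamma_i-\gamma_*|$. Thus $\tau(|\Gamma|)\,\mathcal N(Z)\le2\,\mathcal N(\Gamma)$.

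By \eqref{eq:covariance} and \eqref{eq:khintchine}, we have $\E\,\Gamma^2=1$ and $\E\,\tau(\Gamma^4)\le3$. H\"older's inequality gives $\E\,\tau(|\Gamma|)\ge3^{-1/2}$. Taking expectations, we conclude that $\mathcal N(Z)\le2\sqrt3\;\E\,\mathcal N(\Gamma)$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:moments}}]
The highest weight of $\pi$ is a non-zero sequence of integers $\ell_1\ge\dots\ge\ell_n$ with zero sum. The Casimir formula, in our normalization, reads
\[
\sum_a\widehat Y_a^2=n\Big(\sum_i\ell_i^2+\sum_{i<j}(\ell_i-\ell_j)\Big).
\]
Here $\sum\ell_i^2\ge2$ and $\sum_{i<j}(\ell_i-\ell_j)\ge(n-1)(\ell_1-\ell_n)\ge2(n-1)$. So this scalar is at least $2n^2$, and it equals $D\sigma^2$ with $\sigma\ge1$.

By Schur's Lemma for the adjoint representation,
\begin{equation}\label{eq:schur}
\int(U^*YU)^{\otimes2}\,dU=\frac{\tau(Y^2)}D\sum_aY_a\otimes Y_a,
\end{equation}
which gives the first integral. By Schur's Lemma for $\pi$, the second integral is the scalar $\mathcal N(Y)^4$, where $\mathcal N(Y)=(\tr\widehat Y^4/\dim\pi)^{1/4}$. This is an invariant seminorm, and \eqref{eq:khintchine} gives $\E\,\mathcal N(\Gamma)^4\le3\sigma^4$. Lemma \ref{lemma:comparison} yields $\mathcal N(Y)\le4\cdot3^{1/4}\sigma\|Y\|\le6\sigma\|Y\|$.
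\end{proof}

\section{Reachable sets and eigenstates}\label{sect:applications}

We now prove Main theorems \ref{main:reach} and \ref{main:que}. Give $G_k$ the bi-invariant metric defined by the scalar product of $\g$. Let $\Xx$ be either $G_k$ or $\PP(\Hh_k)$, the latter with the quotient metric. In both cases $\Xx$ is homogeneous, has non-negative curvature, and has diameter less than $4$.

The spectral gap leads to approximate reachability. The next lemma makes it exact.

\begin{lemma}\label{lemma:local}
There is $C>0$ such that, for large $k$ and every $x_0\in\Xx$, there is $m_1\le C\dim\Xx\,(\log k)^2$ for which $W_{m_1}(I^{2m_1})x_0$ contains a ball of radius $k^{-C}$.
\end{lemma}

\begin{proof}[{\bf Proof of Main theorem \ref{main:reach}}]
Fix $x_0,x\in\Xx$, and let $B(x_1,r)$ be the ball given by Lemma \ref{lemma:local}, with $r=k^{-C}$. The balls $B_1=B(x_1,r/2)$ and $B_2=B(x,r/2)$ have the same normalized volume $\upsilon$. By the Bishop--Gromov inequality, $\upsilon\ge(r/8)^{\dim\Xx}$. Main theorem \ref{main:gap}, applied to the functions of zero mean in $L^2(\Xx)$, gives
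\[
\E\operatorname{vol}(W_mB_1\cap B_2)\ge\upsilon^2-2\upsilon\exp(-cm/\log k).
\]
This is positive for every $m\ge C'\dim\Xx\,(\log k)^2$, with a suitable $C'$. For such $m$ there is $\bs\in I^{2m}$ with $W_m(\bs)^{-1}x\in B(x_1,r)$. Hence $x\in W_{m+m_1}(I^{2m+2m_1})x_0$. Since $\dim\Xx$ is $O(k^{2d})$ in case (i) and $O(k^d)$ in case (ii), the theorem follows.
\end{proof}

\begin{proof}[{\bf Proof of Main theorem \ref{main:que}}]
Let $\mathcal P_t$ be the span of the matrix coefficients of $\Ee^{\otimes t}$. These spaces increase with $t$, contain the constants, and are invariant under translations. As $\dim\mathcal P_t\le n^{4t}$, the supremum norm on $\mathcal P_t$ is at most $n^{2t}$ times the $L^2$ norm. Apply this to the function $U\mapsto\E\,Q(UW_m)-\int Q$, whose $L^2$ norm is bounded by Main theorem \ref{main:gap}. We get
\begin{equation}\label{eq:design}
\Big|\E\,Q(W_m)-\int Q\,dU\Big|\le2n^{2t}e^{-cm/\log k}\,\|Q\|_{L^2},\qquad Q\in\mathcal P_t,\ t\ge1.
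\end{equation}

It suffices to treat a countable family of smooth real functions, so fix $f$ with $|f|\le1/2$. Let $A$ be the traceless part of $T(f)$. Then $\|A\|\le1$, and $\tau(T(f))\to\int f\,d\mu$. Set
\[
p=\lceil\log k\rceil,\qquad J=\lceil(\log k)^{3/2}\rceil,\qquad S_U(A)=\frac1J\sum_{j=0}^{J-1}U^{-j}AU^j,\qquad Q(U)=\tau\big(S_U(A)^{2p}\big).
\]
We have $0\le Q\le1$ and $Q\in\mathcal P_{2pJ}$. Every unit eigenvector $u$ of $U$ satisfies
\begin{equation}\label{eq:eigen}
|\langle Au,u\rangle|^{2p}=|\langle S_U(A)u,u\rangle|^{2p}\le n\,Q(U).
\end{equation}

Let us bound the Haar integral of $Q$. By \eqref{eq:covariance}, for fixed $U$,
\[
0\le\E\,S_U(\Gamma)^2\le\frac2J\sum_{|j|<J}|\tau(U^j)|.
\]
By \eqref{eq:DS}, the $L^p(dU)$ norm of the right side is at most $\frac2J(1+2J\sqrt{Jp}/n)\le4/J$ for large $k$. Now $A\mapsto(\int Q\,dU)^{1/2p}$ is an invariant seminorm on $\g$. Lemma \ref{lemma:comparison} and \eqref{eq:khintchine} give
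\[
\Big(\int Q\,dU\Big)^{1/2p}\le4\sqrt{2p}\,\sqrt{4/J}\le12\sqrt{p/J}.
\]

For $t=2pJ$ and $m=m_k$, the right side of \eqref{eq:design} is at most $2\exp\big(C(\log k)^{7/2}-c(\log k)^4\big)$. By \eqref{eq:eigen} and Markov's inequality, the probability that $W_{m_k}$ has a unit eigenvector with $|\langle Au,u\rangle|>\varepsilon$ is, for large $k$, at most
\[
n\,\varepsilon^{-2p}\Big(\big(12\sqrt{p/J}\big)^{2p}+e^{-(\log k)^3}\Big).
\]
Since $p/J\to0$, this is $O(k^{-\infty})$ for each fixed $\varepsilon>0$. The Borel--Cantelli Lemma concludes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:local}}]
Identify $T_{x_0}\Xx$ with the orthogonal complement $\mathfrak p\subset\g$ of the isotropy algebra of $x_0$. Let $Y$ be the traceless part of $T(H_1)$. For $j<m$, let $y_j$ be the projection onto $\mathfrak p$ of
\[
\sqrt{D/\tau(Y^2)}\ W_j^*YW_j.
\]
We have $W_m^{-1}\partial_{s_{2j+1}}W_m=-\ii k\,W_j^*YW_j$ in the Lie algebra of $G_k$. So the partial derivative of $\bs\mapsto W_m(\bs)x_0$ in $s_{2j+1}$, translated back to $x_0$, is $-k\sqrt{\tau(Y^2)/D}\;y_j$.

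We first find $m_1$ and $\bs$ such that $\sum_{j<m_1}y_j\otimes y_j\ge1$ on $\mathfrak p$. The selection is greedy, with a potential of the kind used in \cite{BSS12}. Let $I'$ be the middle third of $I$, and take $m_0$ as in \eqref{eq:design4} for the interval $I'$. Suppose that $s_1,\dots,s_{2j}$ have been chosen, and draw the next $2m_0$ durations at random in $I'$. By \eqref{eq:design4} and \eqref{eq:schur}, the vector $y=y_{j+m_0}$ satisfies
\[
\tfrac12\le\E\,y\otimes y\le2\qquad\text{on }\mathfrak p.
\]
Let $S$ be a positive definite operator on $\mathfrak p$, and let $\Phi=\tr S^{-1}$. Replacing $S$ by $S+y\otimes y$ decreases $\Phi$ by $\langle S^{-2}y,y\rangle/(1+\langle S^{-1}y,y\rangle)$. For some choice of the durations, this quotient is at least the quotient of the expectations. If $\Phi\ge1/2$, the decrease is thus at least
\[
\frac{\frac12\tr S^{-2}}{1+2\Phi}\ge\frac{\Phi^2}{2\dim\Xx\,(1+2\Phi)}\ge\frac{\Phi}{8\dim\Xx}.
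\]
Start from $S=1$, for which $\Phi=\dim\Xx$. After at most $8\dim\Xx\,\log(2\dim\Xx)+1$ steps we have $\Phi\le1/2$, hence $S\ge2$. The selected vectors therefore satisfy $\sum y\otimes y\ge1$. Appending two more durations, we obtain $m_1\le C\dim\Xx\,(\log k)^2$ and $\bs\in(I')^{2m_1}$ with $\sum_{j<m_1}y_j\otimes y_j\ge1$.

The integer $m_1$, the vectors $y_j$ and their derivatives in $\bs$ are all bounded by fixed powers of $k$. Hence, for a suitable $C_1$, we have $\sum y_j\otimes y_j\ge1/2$ on the Euclidean ball of radius $k^{-C_1}$ around $\bs$, and this ball is contained in $I^{2m_1}$. On it, the differential of $\bs\mapsto W_{m_1}(\bs)x_0$ has a smooth right inverse of norm at most $k^{C_2}$. Using this right inverse we can lift every geodesic of length less than $k^{-C_1-C_2}$ issuing from $W_{m_1}(\bs)x_0$. The image therefore contains a ball of that radius.
\end{proof}

\end{document}
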